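# Local PageRank Estimation on Undirected Graphs: A Shorter Proof of the Optimal Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (KDD '24) showed that the PageRank score of a node $t$ in an undirected graph can be estimated to constant relative error in expected time $O\big(\frac{1}{d_{\min}}\min(d_t,m^{1/2})\big)$, and that this is optimal. Here $m$ is the number of edges, $d_t$ the degree of $t$, and $d_{\min}$ the minimum degree. We give a short, self-contained proof of both statements by working with one quantity, the expected inverse degree at the end of a random walk from $t$. The upper bound follows from a counting argument and one Chernoff bound. The lower bound follows by exchanging edges between two hubs. The same proof shows that the complexity is $\Theta\big(\frac{1}{d_{\min}}\min(d_t,m/d_t)\big)$ for every value of $d_t$.

## 1 Introduction

PageRank [3] measures the importance of a node by the probability that a random walk ends there. In a large network one often wants the score of a single node without reading the whole graph. This task is called *local* PageRank estimation.

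We study it on undirected graphs. Given a target $t$ and constants $c,p_f\in(0,1)$, an algorithm must return a $(1\pm c)$-approximation of the score $\pi(t)$ with probability at least $1-p_f$. Wang [11] determined the worst-case complexity to be
$$\Theta\Big(\frac{1}{d_{\min}}\cdot\min\big(d_t,m^{1/2}\big)\Big).$$
The upper bound is attained by BackMC, an algorithm that only samples random walks from $t$.

**Theoretical Motivations.** The analysis of BackMC has more steps than the algorithm needs. It passes through Personalized PageRank (PPR) and its symmetry, a variance computation, an analytic lower bound on $\pi(t)$, and median amplification. The optimality proof uses separate PPR estimates and compares graphs with different degrees under random relabeling. Our aim is a direct argument for both halves.

### 1.1 Our Contributions

- We prove the upper bound of [11], with the same dependence on all parameters (Theorem 1). The proof uses no PPR scores, negative correlation, Cauchy–Schwarz inequality or medians.
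- We prove the lower bound of [11] for every constant approximation factor and every constant success probability (Theorem 2). All hard instances have the same degrees, so a union bound shows that they are hard to distinguish.
- The construction works unchanged for every target degree. It therefore shows that the $m/d_t$ term in the upper bound of Kwok, Wei and Yang [9] is tight, which we have not seen stated before.

The only result we import, beyond elementary probability, is the Chernoff bound.

## 2 Preliminaries

Graphs are simple and undirected, and have no isolated nodes. A graph has $n$ nodes, $m$ edges, adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$. We write $d_v$ for the degree of $v$ and $d_{\min}$ for the minimum degree.

### 2.1 PageRank

Fix a constant $\alpha\in(0,1)$. The PageRank vector is the solution of
$$\pi=(1-\alpha)\mathbf A\mathbf D^{-1}\pi+\frac{\alpha}{n}\mathbf 1. \tag{1}$$
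An *$\alpha$-discounted walk* repeatedly either stops, with probability $\alpha$, or moves to a uniformly random neighbor. It makes exactly $\ell$ moves with probability $\alpha(1-\alpha)^\ell$, and $(1-\alpha)/\alpha$ moves on average. Throughout, $X$ is the last node of such a walk from $t$, and
$$\mu=\mathrm E[1/d_X].$$

The following identity is known [8, Lemma 1.2], and is equivalent to the unbiasedness of BackMC. We include its proof.

**Lemma 1.** $n\,\pi(t)=d_t\,\mu$.

*Proof.* Put $x=n\mathbf D^{-1}\pi$, $f=\mathbf D^{-1}\mathbf 1$ and $\mathbf P=\mathbf D^{-1}\mathbf A$. Multiplying (1) by $n\mathbf D^{-1}$ gives $x=\alpha f+(1-\alpha)\mathbf Px$. Since $\mathbf P$ is the stochastic matrix of one move, iterating gives $x=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell\mathbf P^\ell f$. The entry of this sum at $t$ is $\mathrm E[1/d_X]$. ∎

### 2.2 Computational Model

As in [11], time is measured on a RAM and the graph is accessed through three unit-cost queries:

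- $\mathrm{DEG}(u)$ gives $d_u$.
- $\mathrm{NEIGH}(u,i)$ gives entry $i$ of the adjacency list of $u$.
- $\mathrm{JUMP}()$ gives a uniformly random node.

As in the proof in [11], BackMC knows $n$, and its number of walks is set using $m$ and $d_{\min}$. In the lower bound we charge every algorithm at least one query. Remarks 1–3 examine these conventions.

### 2.3 Chernoff Bound

If $Z$ is a sum of independent random variables with values in $[0,1]$ and $0<c<1$, then [6, Theorem 1.1]
$$\Pr\{|Z-\mathrm EZ|>c\,\mathrm EZ\}\le 2\exp(-c^2\,\mathrm EZ/3). \tag{2}$$

## 3 Related Work

Lofgren, Banerjee and Goel [10] used the symmetry of PPR to obtain worst-case guarantees on undirected graphs. Wang and Wei [12] applied it to single-node estimation, and Wang [11] reached the optimal bound. Table 1 lists the results closest to ours.

**Table 1: Bounds for estimating $\pi(t)$ in the model of Section 2.2, for constant $\alpha,c,p_f$.**

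| Source | Upper bound | Lower bound |
|---|---|---|
| Wang and Wei [12] | $O(\log n\cdot\min(d_t,m^{1/2}))$ | |
| Wang [11] | $O(\min(d_t,m^{1/2})/d_{\min})$ | matching, at $d_t=\Theta(m^{1/2})$ |
| Kwok, Wei and Yang [9] | $O(\min(d_t,m/d_t)/d_{\min})$ | |
| Bertram and Jensen [1] | | $\Omega(m^{1/2})$ |
| This paper | $O(\min(d_t,m/d_t)/d_{\min})$ | matching, at every $d_t$ |

Kwok, Wei and Yang [9] extend the upper bound to Eulerian graphs, improve its dependence on $\alpha$, and obtain the $m/d_t$ term. They derive it from a general theorem on diagonally dominant linear systems together with new lower bounds on PageRank. Bertram and Jensen [1] treat several richer query models. Their lower bounds are not parameterized by $d_t$ or $d_{\min}$.

Several ingredients below come from earlier work. The proof of Lemma 1 is that of Henning, van der Hofstad and Litvak [8]. Bounding a score from below through low-degree neighbors appears in [8] and [1]. Degree-preserving edge exchanges, and the argument that few queries are unlikely to notice them, are standard in query lower bounds. See [7] for graph parameters and [2, 4] for PPR; the constructions of [1] build on [2]. The use of $p+1$ instances against success probability $1/p$ is taken from [11]. Our contribution is the two-hub instance and the short route through both bounds.

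## 4 Algorithm

This section proves the upper bound.

**Theorem 1.** *For every graph and target $t$, BackMC with $n_r$ as in (4) returns a $(1\pm c)$-approximation of $\pi(t)$ with probability at least $1-p_f$. Its expected running time is*
$$O\Big(\frac{1}{d_{\min}}\min\Big(d_t,\frac m{d_t}\Big)\Big)\subseteq O\Big(\frac{1}{d_{\min}}\min\big(d_t,m^{1/2}\big)\Big).$$

> **Algorithm 1: BackMC** [11]
>
> 1. Run $n_r$ independent $\alpha$-discounted walks from $t$, ending at $X_1,\dots,X_{n_r}$.
> 2. Return $\displaystyle\hat\pi(t)=\frac{d_t}{n\,n_r}\sum_{i=1}^{n_r}\frac1{d_{X_i}}$.

### 4.1 Analysis

*Proof of Theorem 1.* The degrees sum to $2m$, so at least half the neighbors of $t$ have degree at most $4m/d_t$. With probability at least $\alpha(1-\alpha)/2$, the walk moves to such a neighbor and stops. With probability $\alpha$, it stops at $t$ without moving. Hence
$$\mu\ge\frac{\alpha}{R},\qquad\text{where } R=\min\Big(d_t,\frac{8m}{(1-\alpha)d_t}\Big). \tag{3}$$
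Choose
$$n_r=\Big\lceil \frac{3R\ln(2/p_f)}{c^2\alpha\,d_{\min}}\Big\rceil. \tag{4}$$
The terms of $Z=\sum_i d_{\min}/d_{X_i}$ are independent and lie in $[0,1]$, and $\mathrm EZ=n_rd_{\min}\mu\ge3\ln(2/p_f)/c^2$. By Lemma 1, $\hat\pi(t)/\pi(t)=Z/\mathrm EZ$. So (2) bounds the failure probability by $p_f$.

The expected time is $O(n_r/\alpha)$. Rounding in (4) costs only a constant factor, because $2m\ge d_td_{\min}$ implies $R\ge d_{\min}$. Finally, one of $d_t$ and $m/d_t$ is at most $m^{1/2}$. ∎

In the same way $R\le\sqrt{8m/(1-\alpha)}$. With all parameters shown, the time is therefore
$$O\Big(\frac{\ln(2/p_f)}{c^2\alpha^2d_{\min}}\min\Big(d_t,\sqrt{\tfrac{m}{1-\alpha}}\Big)\Big),$$
as in [11].

**Remark 1.** A standard stopping rule (compare [5]) removes the need to know $m$. After each walk, toss a coin with heads probability $d_{\min}/d_X$, and stop at head number $h=\lceil4/(c^2p_f)\rceil$. With $\theta=d_{\min}\mu$, the number $T$ of walks has mean $h/\theta=O(R/d_{\min})$ and variance at most $h/\theta^2$. By Chebyshev's inequality, $|T\theta/h-1|\le c/2$ with probability at least $1-p_f$. In that case $d_th/(nd_{\min}T)$ is a $(1\pm c)$-approximation of $\pi(t)$.

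### 4.2 Comparison with Previous Analyses

The analysis in [11] is already elementary. Table 2 shows which of its steps disappear.

**Table 2: Steps in the proof of the upper bound.**

| Step | In [11] | Here |
|---|---|---|
| Unbiasedness | PPR decomposition, and PPR symmetry cited from [10] | Rescaling (1) |
| Size of $\pi(t)$ | Recurrence applied twice, Cauchy–Schwarz, AM–GM | Counting neighbors |
| Variance | Negatively correlated indicators, PPR symmetry again | Not needed |
| Concentration | Chebyshev, median of runs, Hoeffding | One use of (2) |

The single-node analysis in [1] keeps the symmetry and variance steps. The one in [9] goes through its general theory of linear systems.

## 5 Lower Bounds

This section proves that Theorem 1 is optimal at every target degree.

**Theorem 2.** *Fix $C\ge1$ and an integer $p\ge2$. Let $\mathcal H$ be a randomized algorithm that, on every input, returns a value in $[\pi(t)/C,\,C\pi(t)]$ with probability at least $1/p$. Suppose some graph $F$ has $n$ nodes, $m$ edges and minimum degree $\delta$, and let $d$ be an integer with $\delta\le d<n$. Then there is a graph $G$ such that:*

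1. *$G$ has between $n$ and $3n$ nodes, between $m$ and $5m$ edges, and minimum degree $\delta$.*
2. *$G$ has a node $t$ of degree $d$ on which $\mathcal H$ makes $\Omega\big(\frac1\delta\min(d,m/d)\big)$ queries in expectation.*

*The hidden constant depends only on $\alpha$, $C$ and $p$. The bound holds even if $\mathcal H$ is told the degree of every node.*

The lower bound $\Omega\big(\frac1{d_{\min}}\min(d_t,m^{1/2})\big)$ of [11, Theorem 2] is the case $d=\lfloor\sqrt{2m}\rfloor$, which is allowed because $\delta^2\le2m<n^2$. The hypothesis on $F$ only says that the parameters are feasible, as they must also be in [11]. Up to constant factors it holds whenever $n\delta=O(m)$ and $m=O(n^2)$: take one clique on $\max(\delta+1,\lceil\sqrt m\,\rceil)$ nodes and $\lceil n/(\delta+1)\rceil$ cliques on $\delta+1$ nodes.

The idea is as follows. The target $t$ is a hub whose neighbors have large degree, and a second hub $t'$ has neighbors of small degree. If the hubs exchange $k$ neighbors, the score of $t$ becomes proportional to $k$, up to constants. Yet a given query notices a random exchange with probability at most $k/d$.

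*Proof.* **The instances.** Let $r=\min(d,\lfloor2m/d\rfloor)$. Since $2m\ge n\delta\ge d\delta$, we have $\delta\le r\le d$ and $r\ge\min(d,m/d)$.

For an integer $1\le s\le r$, form a graph $W(s)$ by partitioning $d$ nodes into cliques with sizes in $[s,2s)$ and joining all $d$ nodes to a new hub. The non-hub nodes have degrees in $[s,2s)$, so $W(s)$ has at most $ds\le2m$ edges. Let $G$ be the disjoint union of

- $W(r)$, with hub $t$ and other nodes $u_1,\dots,u_d$;
- $W(\delta)$, with hub $t'$ and other nodes $v_1,\dots,v_d$;
- the graph $F$.

It has $N=n+2d+2$ nodes and satisfies item 1.

For $S\subseteq\{1,\dots,d\}$, obtain $G_S$ from $G$ by the replacements
$$\{tu_j,\ t'v_j\}\ \longrightarrow\ \{tv_j,\ t'u_j\}\qquad(j\in S),$$
each made in place in the four adjacency lists concerned. No degree changes, and each list entry is affected by at most one index $j$.

**The scores.** We claim that if $|S|=k\ge d\delta/r$, then in $G_S$
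$$\frac{\alpha(1-\alpha)}{2}\cdot\frac{k}{d\delta}\ \le\ \mu\ \le\ \frac1\alpha\cdot\frac{k}{d\delta}. \tag{5}$$
With probability $\alpha(1-\alpha)k/d$, the walk moves to some $v_j$ and stops. This node has degree below $2\delta$, which gives the left inequality.

For the right inequality, let $U=\{t,u_1,\dots,u_d\}$. A move from $t$ leaves $U$ with probability $k/d$, and a move from $u_j$ does so with probability at most $1/r\le k/d$. The walk makes $(1-\alpha)/\alpha$ moves on average, so $\Pr\{X\notin U\}\le\frac{1-\alpha}{\alpha}\cdot\frac kd$. Degrees are at least $r$ in $U$ and at least $\delta$ elsewhere. Hence
$$\mu\le\frac1r+\frac{1-\alpha}{\alpha}\cdot\frac{k}{d\delta}\le\frac1\alpha\cdot\frac k{d\delta}.$$

By (5) and Lemma 1, every acceptable answer on $G_S$ lies in
$$I_k=\Big[\frac{\alpha(1-\alpha)}{2C}\cdot\frac{k}{\delta N},\ \ \frac C\alpha\cdot\frac{k}{\delta N}\Big].$$

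**The queries.** Let $Q$ be the expected number of queries of $\mathcal H$ on $(G,t)$, which we may assume finite. Fix the coins of $\mathcal H$ and the outcomes of JUMP. The run on $G_S$ is identical to the run on $G$ unless the latter reads an entry affected by an index in $S$. For a uniformly random $k$-subset $S$, each query of the run on $G$ does so with probability at most $k/d$. Taking a union bound and then averaging over the coins and jumps, the two runs differ with probability at most $Qk/d$. Thus, for $d\delta/r\le k\le d$,
$$\Pr\{\text{the output of }\mathcal H\text{ on }G\text{ lies in }I_k\}\ \ge\ \frac1p-\frac{Qk}{d}. \tag{6}$$

Fix an integer $B>2C^2/(\alpha^2(1-\alpha))$ and put $\varepsilon=2B^p\delta/r$. If $\varepsilon>1$, then $r/\delta=O(1)$ and $Q\ge1$ suffices. Otherwise, consider the $p+1$ values $k=B^i\lceil d\delta/r\rceil$ for $i=0,\dots,p$. All are at most $\varepsilon d\le d$, and their intervals $I_k$ are pairwise disjoint by the choice of $B$. Summing (6) gives $1\ge(p+1)(1/p-\varepsilon Q)$, that is,
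$$Q\ \ge\ \frac{1}{2B^p\,p(p+1)}\cdot\frac r\delta. \qquad∎$$

This proof needs no relabeling of nodes and no analysis of what JUMP can find. It also covers two points that the argument in [11] does not spell out. The instances there are padded with isolated nodes, whereas ours have minimum degree exactly $\delta$. Consecutive scores there are shown to differ by a factor $1+\Omega(1)$, whereas ours are separated enough for any prescribed $C$.

We close with two remarks on the model.

**Remark 2.** The convention $Q\ge1$ is used only when the claimed bound is $\Omega(1)$. For large $n$ it can be dropped if $\mathcal H$ receives only $t$ and $N$. The probability $q$ of making any query is then the same on all $N$-node graphs. If the component of $t$ is a star with center $t$ and $k$ leaves, Lemma 1 gives $\alpha(1-\alpha)k\le N\pi(t)\le k$. The acceptable answers for $k=1,B,\dots,B^p$ are therefore disjoint. So $1\ge(p+1)(1/p-q)$, and $Q\ge q\ge1/(p(p+1))$.

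**Remark 3.** A remark in [11] suggests that knowledge of both $m$ and $d_{\min}$ can be waived. This is not possible when $p_f<1/2$. Take $K_{d,d}$ with $t$ on the left, where $n\pi(t)=1$ and the bound of Theorem 1 is $O(1)$. Choose $k$ random right nodes, for a large even constant $k$, and delete all their edges except those to $t$. Fill the vacated list entries of the other left nodes with a $k$-regular graph on those nodes. Now $n\pi(t)\ge\alpha(1-\alpha)k$, so no answer is acceptable for both graphs. Each query is affected with probability at most $k/d$. Arguing as for (6), an algorithm told only $n$ and $t$ needs at least $(1-2p_f)d/k$ expected queries on $K_{d,d}$.

## 6 Conclusion

Both bounds for local PageRank estimation on undirected graphs come from estimating $\mathrm E[1/d_X]$. Counting the neighbors of $t$ bounds it from below, which limits the number of walks BackMC needs. Exchanging a few edges between two hubs changes it by any constant factor, which shows that no algorithm does better. Our lower bound treats $\alpha$, $c$ and $p_f$ as constants, and it is natural to ask whether a similar instance gives the optimal dependence on them.
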